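\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Sublinear Time Krylov Methods for\\Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a dense, well-conditioned positive semidefinite (PSD) system $Ax=b$ can be solved in polynomially less time than it takes to read $A$, in the sense that $u^Tx$ can be estimated to within $\epsilon\norm{u}_2\norm{x}_2$ for any given $u$. No sparsity, diagonal dominance, incoherence or low-rank structure is needed. We also find the \emph{exact exponent}. For fixed condition number $\kappa$, and fixed $\epsilon$ outside a discrete set of thresholds, the time and query complexity are $\tilde\Theta(n^{2-1/k})$ for an explicit integer $k\approx\frac14\sqrt{\kappa}\log(2/\epsilon)$.

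This is one case of a general law. Take any quantity that depends continuously on the spectral measure of $A$ with respect to given vectors. If $k$ Lanczos steps determine it to the desired accuracy and $k-1$ steps do not, then $\tilde\Theta(n^{2-1/k})$ entries of $A$ are necessary and sufficient, again outside the thresholds. The lower bound holds for all adaptive randomized algorithms. Finally, after reading the diagonal of a PSD matrix of norm at most one, $n$ can be replaced by its trace. As a result, the value and predictions of well-conditioned ridge regression cost polynomially less than the known approach through low-rank approximation.
\end{abstract}

\section{Introduction}

Solving a linear system $Ax=b$ is among the most heavily used primitives in computation. When $A$ is positive semidefinite (PSD) and well conditioned, Krylov subspace methods such as conjugate gradients and Lanczos reach any fixed accuracy after a constant number of multiplications by $A$. The same methods handle ridge regression, matrix exponentials and trust region problems, and their use of matrix-vector products is essentially optimal \cite{Nem92,CDL23,DEM26}.

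For a dense $n\times n$ matrix, even one product takes $n^2$ time. Often, however, only a few numbers are wanted: a prediction, an optimal value, or the large coordinates of the solution. A representative task is to find, for a given vector $u$, a number $z$ with
\begin{equation}\label{eq:goal}
|z-u^TA^{-1}b|\le\epsilon\norm{u}_2\norm{A^{-1}b}_2 .
\end{equation}
We ask how many entries of $A$ must be read for tasks of this kind.

Sublinear time solvers have relied on special structure. Andoni, Krauthgamer and Pogrow \cite{AKP19} estimate a coordinate of $x$ to within $\epsilon\norm{x}_\infty$ in polylogarithmic time when $A$ is sparse, well conditioned and diagonally dominant, and they prove a polynomial lower bound for PSD matrices. Randomly sparsified Richardson iteration \cite{WW23} applies to iterations that contract in the $\ell_1$ norm. For matrices with $s$ nonzeros per row, degree $q$ polynomials can be evaluated locally in time $s^{O(q)}$ \cite{GL22}, and exponential dependence on $q$ is necessary \cite{MS24}. Quantum-inspired algorithms \cite{CGL20,BT24} assume a row norm sampler and run in time at least proportional to $(\norm{A}_F/\norm{A}_2)^4$, which is $\Omega(n^2)$ for a well-conditioned matrix. See \cite{CHKO26} for lower bounds in that model.

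\subsection{Sublinear Time Algorithms for Positive Semidefinite Matrices}

Musco and Woodruff \cite{MW17} discovered that positive semidefiniteness alone permits relative error low-rank approximation in sublinear time. They deduced a sublinear time algorithm for the ridge regression problem $\min_x\norm{Ax-y}_2^2+\lambda\norm{x}_2^2$ when the statistical dimension $s_\lambda=\tr(A^2(A^2+\lambda I)^{-1})$ is small. They also asked for an exact understanding of what sublinear time allows on PSD matrices. Bakshi, Chepurko and Woodruff \cite{BCW20} reduced the cost of ridge regression to $\tilde O(ns_\lambda/\epsilon^2)$ queries, which is optimal for constructing a coreset. Bhattacharjee, Epperly, Musco and Tian \cite{BEMT26} showed how to sample the columns of a PSD matrix by squared norm in $O(n)$ time per sample.

These regression algorithms replace $A$ by a low-rank matrix. They give no savings for a well-conditioned system, in which all $n$ directions matter equally. That is the regime we study.

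\subsection{Our Results}

Our algorithms access a symmetric matrix $A$ one entry at a time, and receive all input vectors explicitly. They succeed with probability at least $2/3$, and time is counted in arithmetic operations. Lower bounds count only queries to $A$, and allow adaptivity and randomization. Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors of $\polylog n$. Constants may depend on parameters that are called fixed.

For $\kappa>1$ let
\[
\gamma_q=\frac{2}{\varrho^{q}+\varrho^{-q}},\qquad \varrho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
This is the classical error bound for $q$ steps of conjugate gradients.

\begin{theorem}[Linear Systems]\label{thm:systems}
Fix $\kappa>1$, $\epsilon>0$ and an integer $k\ge1$. Let $\kappa^{-1}I\preceq A\preceq I$ and $x=A^{-1}b$. Each of the following tasks can be performed in $O(n^{2-1/k}\log^2n)$ time, and requires $\Omega(n^{2-1/k}/\log^{12}n)$ queries.
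\begin{enumerate}
\item[(a)] Estimating $u^Tx$ to within $\epsilon\norm{u}_2\norm{x}_2$, if $\gamma_{2k+1}<\epsilon<\gamma_{2k-1}$.
\item[(b)] Estimating $b^TA^{-1}b$ to within a factor $1\pm\epsilon$, if $\gamma_{2k+1}<\epsilon<\gamma_{2k-1}$.
\item[(c)] Estimating the coordinate $x_1$ to within $\epsilon\norm{x}_2$, if $\gamma_{2k+2}<\epsilon<\gamma_{2k}$.
\end{enumerate}
\end{theorem}

For example, at condition number $10$, computing $b^TA^{-1}b$ to $10\%$ has complexity $\tilde\Theta(n^{3/2})$, and computing it to $1\%$ has complexity $\tilde\Theta(n^{7/4})$. The algorithm for (a) does not need to know $u$ in advance. With one more logarithmic factor it outputs a whole vector $\hat x$ with $\norm{\hat x-x}_\infty\le\epsilon\norm{x}_2$.

We also locate the condition number at which the savings end. For fixed $\epsilon$, task (a) takes $o(n^2)$ time for $\kappa$ up to order $(\log n/\log\log n)^2$ (Corollary \ref{cor:allkappa}). For $\kappa\ge\log^2n$ and $\epsilon=1/10$ it requires $\tilde\Omega(n^2)$ queries (Corollary \ref{cor:threshold}).

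The exponents $2-1/k$ are not special to linear systems. Let $0\preceq A\preceq I$ have eigenpairs $(\lambda_i,v_i)$, and let the columns of $B\in\R^{n\times p}$ be the input vectors, with $\norm{B}_F\le1$. Their \emph{spectral measure} is
\[
\mu_{A,B}=\sum_i(B^Tv_i)(B^Tv_i)^T\delta_{\lambda_i},\qquad\text{so that}\qquad\int f\,d\mu_{A,B}=B^Tf(A)B .
\]
It lies in the set $\mathcal M$ of measures on $[0,1]$ with $p\times p$ PSD values and total trace at most $1$. This set is compact under weak convergence. A \emph{spectral problem} is any continuous function $F:\mathcal M\to\R$. Examples are $u^Tf(A)v$ for continuous $f$, the value of ridge regression, and the trust region value $\min_{\norm{x}_2\le1}\frac12x^TAx-b^Tx$.

What $k$ steps of block Lanczos reveal about $\mu_{A,B}$ is the Gram matrix of $[B,AB,\dots,A^kB]$, that is, the moments $B^TA^jB$ for $j\le2k$. The best worst-case error attainable from these moments is
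\[
\epsilon_k(F)=\tfrac12\max\{F(\mu)-F(\nu):\ \mu,\nu\in\mathcal M\text{ have equal moments of orders }0,\dots,2k\}.
\]
By compactness, $\epsilon_k(F)$ decreases to $0$.

\begin{theorem}[All Spectral Problems]\label{thm:class}
Fix $p$, a spectral problem $F$, $\epsilon>0$ and $k\ge1$, and consider estimating $F(\mu_{A,B})$ to within $\epsilon$.
\begin{enumerate}
\item[(a)] If $\epsilon>\epsilon_k(F)$, then $O(n^{2-1/k}\log^2n)$ time suffices.
\item[(b)] If $\epsilon<\epsilon_{k-1}(F)$, then $\Omega(n^{2-1/k}/\log^{12}n)$ queries are necessary.
\end{enumerate}
\end{theorem}

So every spectral problem can be solved in polynomially sublinear time. Unless $\epsilon$ equals a threshold $\epsilon_k(F)$, the problem either needs no queries or has exponent exactly one of $1,\frac32,\frac53,\frac74,\dots$. Its Krylov depth determines which.

Finally, once the diagonal of $A$ has been read, $n$ can be replaced by $\tr(A)$ (Theorem \ref{thm:trace}). When $\norm{A}_2^2=O(\lambda)$, this gives the value of ridge regression, or any linear measurement of its solution, in time $\tilde O(n+(ns_\lambda)^{1-\Omega(1)})$. Table \ref{tab} summarizes the comparison. The earlier algorithms in it solve a harder problem, since they output the entire solution and do not restrict $\norm{A}_2$.

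\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{Queries, full solution} & \textbf{Our time, one measurement}\\ \hline
Linear system & $O(n^2)$, conjugate gradients & $\tilde\Theta(n^{2-1/k})$\\ \hline
Ridge regression & $\tilde O(ns_\lambda^2)$ \cite{MW17}, $\tilde O(ns_\lambda)$ \cite{BCW20} & $\tilde O(n+(ns_\lambda)^{1-1/(2k)})$\\ \hline
Kernel ridge regression & $\tilde\Theta(nd_\lambda)$ \cite{MM17,FWY19} & $\tilde O(n+d_\lambda^{2-1/k})$\\ \hline
\end{tabular}
\caption{Costs for dense PSD matrices at fixed accuracy and condition number. The constant $k$ depends on these and on the problem, and $d_\lambda=\tr(A(A+\lambda I)^{-1})$.}\label{tab}
\end{table}

\subsection{Algorithm Overview}

It suffices to estimate $u^TA^qb$ for unit vectors $u,b$ and $\norm{A}_2\le1$. A first approach replaces each iterate by an unbiased sample of $s$ of its coordinates, chosen by squared magnitude. Multiplying by $A$ then costs $ns$ queries.

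Each such step increases the squared norm of the iterate by a factor of about $n/s$, so the iterates soon consist almost entirely of noise. But the noise is spread evenly over $n$ directions, and $u$ sees only one of them. The final variance is about $(n/s)^q/n$, which gives cost $n^{2-1/q}$. This trade-off is borrowed from the classical simulation of quantum query algorithms by Aaronson and Ambainis \cite{AA18} and Bravyi, Gosset, Grier and Schaeffer \cite{BGGS21}.

To reach the optimal exponent we pay the factor $n/s$ only once for every \emph{two} multiplications. Given a dense vector $y$, we sample a sparse version of $Ay$ without computing $Ay$. Each row of $A$ goes through a sequence of tests. Every test costs twice as much as the last, and half of the rows that still look unimportant are discarded before it. Only $O(s)$ rows are read in full. Those same rows then give the second multiplication exactly.

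\subsection{Some Further Intuition on the Exponent}

Suppose the value of $u^TA^{2k-1}b$ is carried by a rank $O(k)$ signal, hidden in Gaussian noise of constant norm. Signal entries have size $1/n$ and noise entries have size $1/\sqrt n$. Evidence about the value comes from products of entries along walks of length $2k-1$, each with squared signal-to-noise ratio $n^{-(2k-1)}$. A graph formed by $m$ queries contains at most $(2m)^k$ such walks, because a walk is determined by its odd-numbered steps. This suggests that $m^k\gtrsim n^{2k-1}$ is necessary. Section \ref{sec:lower} proves this for adaptive algorithms.

The same calculation explains the scale of the error in \eqref{eq:goal}. Estimating the moments up to order $2k$ to precision $\eta$ has complexity $\tilde\Theta(n^{2-1/k}\eta^{-2/k})$ (Theorems \ref{thm:krylov} and \ref{thm:precision}). The savings disappear when $\eta$ reaches $n^{-1/2}$, the size of a typical coordinate of a unit vector.

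\subsection{Open Questions}

Our lower bound hides a problem of constant rank, so it says nothing about normalized traces such as $\frac1n\log\det A$. What are their exact exponents? It would also be interesting to know whether nonlinear first order methods admit a similar simulation. Lastly, we have not determined the logarithmic factors, or the behavior when $\epsilon$ is exactly at a threshold.

\subsection{Paper Outline}

\noindent\textbf{Section \ref{sec:row}: Row Sampling.} We sample a sparse, unbiased version of a matrix-vector product.

\smallskip
\noindent\textbf{Section \ref{sec:full}: Full Algorithm.} We iterate this step to simulate Krylov methods and solve linear systems.

\smallskip
\noindent\textbf{Section \ref{sec:lower}: Query Lower Bound.} We show that instances which agree for $k-1$ Lanczos steps take $\tilde\Omega(n^{2-1/k})$ queries to tell apart.

\smallskip
\noindent\textbf{Section \ref{sec:general}: General Spectral Problems.} We prove Theorem \ref{thm:class} and treat ridge regression.

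\section{Row Sampling}\label{sec:row}

In this section $A$ is any symmetric matrix with $\norm{A}_2\le1$, so all its rows have norm at most $1$. We use a standard inner product estimator (see e.g.\ \cite{CHW12}).

\begin{lemma}\label{lem:ip}
Let $y\in\R^n$ be a known unit vector, preprocessed in $O(n)$ time. Given $t\ge1$ and query access to $a$ with $\norm{a}_2\le1$, in $O(t\log n)$ time we can estimate $a^Ty$ to within $t^{-1/2}$ with probability at least $1-n^{-3}$.
\end{lemma}
\begin{proof}
Use an alias table to draw $j$ with probability $y_j^2$. Then $a_j/y_j$ has mean $a^Ty$ and second moment at most $1$. Take the median of $O(\log n)$ averages, each of $\lceil4t\rceil$ draws.
\end{proof}

The next algorithm combines this estimator with random termination and reweighting, a familiar device in Monte Carlo simulation \cite{RG15}. We state it for $\norm{y}_2=1$. In general we normalize $y$ and rescale the output, and we return $0$ if $y=0$.

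\paragraph{Algorithm 1: Sparse Product.} Given $y$ and $1\le s\le n$, let $L=\lceil\log_2(n/s)\rceil$. Independently for each row $i$, do the following for $\ell=0,1,\dots,L$ until $z_i$ is set.
\begin{enumerate}
\item If $\ell<L$, estimate $(Ay)_i$ by Lemma \ref{lem:ip} with $t=2^\ell s$.
\item If $\ell=L$, or the estimate has magnitude at least $2(2^\ell s)^{-1/2}$, read row $i$ and set $z_i=2^\ell(Ay)_i$.
\item Otherwise, with probability $1/2$, set $z_i=0$.
\end{enumerate}

\begin{lemma}[Sparse Product]\label{lem:sparse}
The output $z$ has independent coordinates, $\E z=Ay$, and $\Var(z_i)\le20\norm{y}_2^2/s$ for all $i$. Both $z$ and $Az$ can be computed in expected time $O(ns\log^2n)$.
\end{lemma}
\begin{proof}
Assume $\norm{y}_2=1$. Fix $i$ and let $\xi=(Ay)_i$. Imagine drawing the estimates for all levels in advance, and let $\ell^*$ be the first level at which the condition of Step 2 holds. Given the estimates, row $i$ is read with probability $2^{-\ell^*}$, in which case $z_i=2^{\ell^*}\xi$, and otherwise $z_i=0$. So $\E z_i=\xi$, whether or not the estimates are accurate, and
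\[
\Var(z_i)=\xi^2\,\E[2^{\ell^*}-1].
\]

All estimates are accurate except with probability $Ln^{-3}\le n^{-2}$. Suppose they are. If $\ell^*\ge1$, the test at level $\ell^*-1$ shows that $|\xi|\le3(2^{\ell^*-1}s)^{-1/2}$, so $2^{\ell^*}\xi^2\le18/s$. In all cases $2^{\ell^*}\xi^2\le2n/s$. Hence $\Var(z_i)\le18/s+2/(ns)\le20/s$.

If the estimates are accurate and $\ell^*<L$, then $|\xi|\ge(2^{\ell^*}s)^{-1/2}$, so $2^{-\ell^*}\le s\xi^2$. If $\ell^*=L$ then $2^{-\ell^*}\le s/n$. Row $i$ is therefore read with probability at most $s\xi^2+s/n+n^{-2}$. Since $\norm{Ay}_2\le1$, at most $3s$ rows are read in expectation. By symmetry $Az$ is a combination of these rows.

Finally, each row reaches level $\ell$ with probability at most $2^{-\ell}$, and the test there costs $O(2^\ell s\log n)$. Summing over rows and levels gives $O(ns\log^2n)$.
\end{proof}

\section{Full Linear System Algorithm}\label{sec:full}

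\paragraph{Algorithm 2: Sampled Krylov Sequence.} Given $b$, $k\ge1$ and $\eta\in(0,1]$:
\begin{enumerate}
\item Let $s=21n(\eta^2n)^{-1/k}$. If $s>n$, compute $y_j=A^jb$ exactly for $j\le2k$ and stop.
\item Let $y_0=b$. For $i=1,\dots,k$, let $y_{2i-1}$ be the output of Algorithm 1 on $y_{2i-2}$, and let $y_{2i}=Ay_{2i-1}$.
\end{enumerate}

\begin{theorem}[Sublinear Time Krylov Sequence]\label{thm:krylov}
For symmetric $A$ with $\norm{A}_2\le1$, Algorithm 2 runs in expected time $O(kn^{2-1/k}\eta^{-2/k}\log^2n)$. For every $j\le2k$ and every $u\in\R^n$,
\[
\E y_j=A^jb\qquad\text{and}\qquad\Var(u^Ty_j)\le\eta^2\norm{u}_2^2\norm{b}_2^2 .
\]
\end{theorem}
\begin{proof}
The time is $O(kns\log^2n)$ in both cases. Assume $s\le n$ and $\norm{u}_2=\norm{b}_2=1$. By Lemma \ref{lem:sparse}, the errors $\xi_i=y_{2i-1}-Ay_{2i-2}$ are martingale differences whose conditional covariance is at most $\frac{20}{s}\norm{y_{2i-2}}_2^2I$. Thus
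\[
\E\norm{y_{2i}}_2^2\le\E\norm{y_{2i-1}}_2^2\le(1+20n/s)\E\norm{y_{2i-2}}_2^2 .
\]
We have $y_j-A^jb=\sum_{i:\,2i-1\le j}A^{j-2i+1}\xi_i$, and the terms are centered and uncorrelated. Therefore
\[
\Var(u^Ty_j)\le\frac{20}{s}\sum_{i=0}^{k-1}\Big(1+\frac{20n}{s}\Big)^{i}\le\frac1n\Big(\frac{21n}{s}\Big)^k=\eta^2.\qedhere
\]
\end{proof}

By Markov's inequality, we may stop the algorithm at a constant multiple of its expected running time, losing only $1/100$ in success probability. We do this from now on.

Let $T_q$ be the Chebyshev polynomial of degree $q$, and define
\[
R_q(t)=T_q\Big(\frac{\kappa+1-2\kappa t}{\kappa-1}\Big)\Big/T_q\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad P_q(t)=\frac{1-R_q(t)}{t}=\sum_{j=0}^{q-1}c_jt^j .
\]
On $[1/\kappa,1]$ we have $|R_q|\le\gamma_q$. The roots of $R_q$ are positive, so its coefficients alternate in sign. Since $z^q\le T_q(z)\le(2z)^q$ for $z\ge1$, it follows that $\sum_j|c_j|\le R_q(-1)\le6^q$.

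\begin{proof}[Proof of Theorem \ref{thm:systems}, upper bounds]
Let $q=2k+1$. Run Algorithm 2 with precision $6^{-q}\eta$, which changes its time bound by a constant factor, and put $\tilde x=\sum_jc_jy_j$. Then
\begin{equation}\label{eq:solve}
\E\tilde x=x-R_q(A)x,\qquad\Var(u^T\tilde x)\le\eta^2\norm{u}_2^2\norm{b}_2^2\quad\text{for all }u .
\end{equation}
Take $\eta=(\epsilon-\gamma_q)/4$. For (a), the bias of $u^T\tilde x$ is at most $\gamma_q\norm{u}_2\norm{x}_2$, and $\norm{b}_2\le\norm{x}_2$. For (b), the bias of $b^T\tilde x$ is at most $\gamma_qb^TA^{-1}b$, and $\norm{b}_2^2\le b^TA^{-1}b$. In both cases Chebyshev's inequality gives success probability $15/16$.

For (c), let $q=2k+2$ and read the first row $a_1$ of $A$. The one additional moment $e_1^TA^{2k+1}b$ is estimated by $a_1^Ty_{2k}$, and the rest of the argument is the same.
\end{proof}

\begin{corollary}\label{cor:allkappa}
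Let $\kappa>1$ and $\epsilon\in(0,1)$ be arbitrary, and let $k=\lceil\frac14\sqrt\kappa\log(4/\epsilon)\rceil$. Then \eqref{eq:goal} can be achieved in time $O(kn^{2-1/k}\log^2n)$. A vector $\hat x$ with $\norm{\hat x-x}_\infty\le\epsilon\norm{x}_2$ can be found in time $O(kn^{2-1/k}\log^3n)$.
\end{corollary}
\begin{proof}
We have $\gamma_{2k+1}\le2e^{-2(2k+1)/\sqrt\kappa}\le\epsilon/2$. Use \eqref{eq:solve} with $\eta=\epsilon/8$, for which $\eta^{-2/k}=O(1)$. For $\hat x$, take the coordinatewise median of $O(\log n)$ independent runs.
\end{proof}

\section{Query Lower Bound}\label{sec:lower}

Throughout this section $n$ is sufficiently large.

\subsection{Lower Bound Approach}

An \emph{instance} of dimension $N$ is a pair $(M,V)$, with $M\in\R^{N\times N}$ symmetric and $V\in\R^{N\times p}$.

\begin{definition}[Equivalence]
Instances $(M,V)$ and $(M',V')$ are \emph{$r$-equivalent} if $V^TM^jV=V'^TM'^jV'$ for $0\le j\le2r$.
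\end{definition}

We place a small instance in a random subspace of $\R^n$ and add noise.

\begin{definition}[Hard Input Distribution]\label{def:hard}
Let $G\in\R^{n\times N}$ have independent standard Gaussian entries. Let $W$ be an independent symmetric $n\times n$ matrix with independent centered Gaussian entries on and above the diagonal, of variance $1$ off the diagonal and variance $\sqrt n$ on it. Then $\mathcal D_\beta(M,V)$ is the distribution of $(\beta GMG^T+W,\ GV)$.
\end{definition}

The extra noise on the diagonal hides the trace of $M$. As before, an algorithm queries the first component and sees all of the second.

\begin{theorem}[Indistinguishability]\label{thm:indist}
There is an absolute constant $c>0$ such that the following holds. Let $1\le k\le\log n$ and $0<\beta\le1$. Let $(M,V)$ and $(M',V')$ be $(k-1)$-equivalent instances of dimension $N$ with $\norm{M}_2,\norm{M'}_2\le1$. If an algorithm makes at most
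\[
m\le c\,\beta^{-4+2/k}/(N\log n)^{12}
\]
queries, then its acceptance probabilities on $\mathcal D_\beta(M,V)$ and $\mathcal D_\beta(M',V')$ differ by at most $1/10$.
\end{theorem}

We cannot prove this by comparing each distribution with pure noise. With this many queries, an algorithm can measure the low order moments and learn a good deal about $G$. Instead we interpolate between $M$ and $M'$. The two differ only at depth $k-1$ of the Krylov space. Repeated integration by parts moves this difference outward, and turns it into derivatives of the acceptance probability along closed walks and along walks of length $2k-1$. We then show that adaptivity increases such derivatives by only polylogarithmic factors.

Interpolation combined with Gaussian integration by parts was used by Bansal and Sinha for the Forrelation problem \cite{BS21}. Lemma \ref{lem:adapt} below is in the spirit of Fourier growth bounds for decision trees \cite{Tal20,SSW21}, and proving such bounds by martingale induction is due to Girish, Tal and Wu \cite{GTW21}. Those bounds charge for all $\binom mj$ sets of $j$ queries. We need a version that charges only for the sets that form walks.

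\subsection{Derivatives of Adaptive Algorithms}

\begin{lemma}[Cost of Adaptivity]\label{lem:adapt}
Let $E$ be a set of at most $n^2$ coordinates, and let $w\in\R^E$ be standard Gaussian. Let $\Phi(x)$ be the probability that a given deterministic algorithm, which adaptively reads at most $m$ coordinates, accepts $x+w$. For $1\le j\le2\log n$, any $\cT:E^j\to\R$ and any $x$,
\[
\Big|\sum_{e\in E^j}\cT(e)\,\partial_{e_1}\cdots\partial_{e_j}\Phi(x)\Big|\le(C\log n)^{2j}\max_{Q\subseteq E,\,|Q|\le m}\Big(\sum_{e\in Q^j}\cT(e)^2\Big)^{1/2},
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
We may take $x=0$, by absorbing $x$ into the algorithm, and assume that exactly $m\le n^2$ distinct coordinates are read. Symmetrizing $\cT$ preserves the left side and does not increase the right side. By scaling, it suffices to bound the left side by $(C\log n)^{2j}$ when $\cT$ is symmetric and the maximum is at most $1$.

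\medskip\noindent\textbf{Iterated integrals.}
Let $Z$ be a standard Brownian motion, and answer the $i$th query with $Z_i-Z_{i-1}$. For $t\in(i-1,i]$, let $e(t)$ be the coordinate of the $i$th query. This process is predictable. For a scalar $\cS$, put $I_t(\cS)=\cS$ and $J_t(\cS)=\cS^2$. For a tensor $\cS$ of positive order, define
\[
I_t(\cS)=\int_0^tI_s\big(\cS(\cdot,e(s))\big)\,dZ_s,\qquad J_t(\cS)=\int_0^tJ_s\big(\cS(\cdot,e(s))\big)\,ds .
\]
Here the inner process is defined for each fixed last argument, and $e(s)$ selects among these processes. If $Q$ is the set of coordinates read, then $J_m(\cT)\le\sum_{e\in Q^j}\cT(e)^2\le1$.

Let $f\in\{0,1\}$ be the output. The likelihood ratio of the answers under a shift $h\in\R^E$ gives
\[
\Phi(h)=\E\big[f\exp\big(I_m(h)-\tfrac12J_m(h)\big)\big].
\]
The part of this exponential of degree $j$ in $h$ is the iterated integral $I_m(h^{\otimes j})$ \cite[Ch.~IV, \S3]{RY99}. The tensors $h^{\otimes j}$ span the symmetric tensors, so the sum in the lemma equals $j!\,\E[fI_m(\cT)]$. Since $j!\le(2\log n)^j$, it remains to show that $\E|I_m(\cT)|\le(O(\log n))^j$.

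A tuple contributes to $I_m(\cT)$ only if all its coordinates are read. We may therefore zero out the tuples with more than $m$ distinct coordinates, after which all entries of $\cT$ have magnitude at most $1$.

\medskip\noindent\textbf{Concentration.}
Let $Y$ be a continuous local martingale with $Y_0=0$ and quadratic variation $\langle Y\rangle$, and let $a,\delta>0$. With probability at least $1-\delta$, for all $t$,
\begin{equation}\label{eq:mixture}
Y_t^2\le(\langle Y\rangle_t+a)\log\frac{\langle Y\rangle_t+a}{a\delta^2}.
\end{equation}
This is the mixture bound of Robbins and Siegmund \cite{RS70}. It follows by averaging the supermartingales $\exp(\lambda Y_t-\lambda^2\langle Y\rangle_t/2)$ over a centered Gaussian $\lambda$ of variance $1/a$, and applying the maximal inequality.

Take $a=(m+1)^{-j}$ and $\delta=n^{-6j}$. A \emph{slice} of order $i$ is a tensor obtained by fixing the last $j-i$ arguments of $\cT$. There are at most $n^{2j}$ slices of positive order. So, outside an event of probability $n^{-4j}$, \eqref{eq:mixture} holds for $Y=I(\cS)$ for every such slice $\cS$. In that case we claim that every slice of order $i$ satisfies
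\begin{equation}\label{eq:induct}
I_t(\cS)^2\le K^i\big(J_t(\cS)+(m+1)^ia\big)\quad\text{for all }t\le m,
\end{equation}
where $K$ is a large constant times $\log^2n$.

The claim is trivial for $i=0$. If it holds for $i-1$, then
\[
\langle I(\cS)\rangle_t+a=\int_0^tI_s\big(\cS(\cdot,e(s))\big)^2ds+a\le K^{i-1}\big(J_t(\cS)+(m+1)^ia\big).
\]
Since $J_t(\cS)\le m^i$, the logarithm in \eqref{eq:mixture} is $O(j\log n+j\log K)$, which is at most $K$. This proves \eqref{eq:induct}. In particular $I_m(\cT)^2\le2K^j$.

For the exceptional event, apply the It\^o isometry $j$ times, each time bounding the selected term by the sum over all $e\in E$. This gives $\E I_m(\cT)^2\le(mn^2)^j\le n^{4j}$. By Cauchy--Schwarz, the exceptional event contributes at most $1$ to $\E|I_m(\cT)|$.
\end{proof}

\subsection{Lower Bound for Equivalent Instances}

\begin{proof}[Proof of Theorem \ref{thm:indist}]
By averaging, we may assume that the algorithm is deterministic. Let $r=k-1$.

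\medskip\noindent\textbf{Normal form.}
An orthogonal change of basis in $\R^N$ does not affect $\mathcal D_\beta$. The matrices $[V,\dots,M^rV]$ and $[V',\dots,M'^rV']$ have the same Gram matrix. After rotating the second instance, we may thus assume that $M'^jV'=M^jV$ for $0\le j\le r$. Let $\cK_j$ be the column span of $[V,\dots,M^jV]$, with $\cK_{-1}=\{0\}$. Then $V'=V$, and $\Delta=M'-M$ vanishes on $\cK_{r-1}$.

Choose an orthonormal basis, and give each basis vector $a$ a \emph{level} $\ell(a)$, so that for $j<r$ the vectors of level at most $j$ span $\cK_j$. All remaining vectors get level $r$. For $\sigma\in[0,1]$ let $M_\sigma=M+\sigma\Delta$. In this basis:
\begin{itemize}
\item the nonzero rows of $V$ have level $0$;
\item $\Delta_{ab}=0$ unless $\ell(a)=\ell(b)=r$;
\item $(M_\sigma)_{ab}=0$ if $|\ell(a)-\ell(b)|\ge2$, because $M_\sigma\cK_j\subseteq\cK_{j+1}$ for $j<r$.
\end{itemize}

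\noindent\textbf{Interpolation.}
Let $g_a$ be the columns of $G$. For symmetric $X$, let $\Phi(X)$ be the probability over $W$ that the algorithm accepts $(X+W,GV)$. This function is a Gaussian convolution of a bounded function, so it is smooth with bounded derivatives. It depends on $G$ only through the columns of level $0$. Let $\pi(\sigma)=\E\Phi(\beta GM_\sigma G^T)$. We will show that $|\pi'(\sigma)|\le1/10$.

Let $D$ be the symmetric $n\times n$ matrix of commuting differential operators given by $D_{ii}=2\,\partial/\partial X_{ii}$ and, for $i\ne i'$, $D_{ii'}=\partial/\partial X_{ii'}$. Here $X_{ii'}=X_{i'i}$ is a single variable. The derivative in a symmetric direction $H$ is then $\frac12\tr(HD)$. Define
\[
\Gamma_j(a,b)=\beta^j\E\big[(g_a^TD^jg_b)\Phi\big],\qquad\Lambda_j=\beta^j\E\big[\tr(D^j)\Phi\big].
\]
The operators act only on $\Phi$, and the result is evaluated at $\beta GM_\sigma G^T$. Note that $\Gamma_j(a,b)=\Gamma_j(b,a)$, and that
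\[
\pi'(\sigma)=\tfrac12\sum_{a,b}\Delta_{ab}\Gamma_1(a,b).
\]

By the chain rule, differentiating a function of $\beta GM_\sigma G^T$ in the $i$th coordinate of $g_a$ applies the operator $\beta\sum_{a'}(M_\sigma)_{aa'}(Dg_{a'})_i$. If $\ell(a)\ge1$, Gaussian integration by parts in $g_a$ therefore gives
\begin{equation}\label{eq:ibp}
\Gamma_j(a,b)=\mathbf 1[a=b]\,\Lambda_j+\sum_{a'}(M_\sigma)_{aa'}\,\Gamma_{j+1}(a',b).
\end{equation}

Let $\Gamma_j^*$ be the maximum of $|\Gamma_j(a,b)|$ over pairs with $\ell(a)+\ell(b)\ge2k-1-j$. If $j\le2k-2$, each such pair has a member of positive level, so \eqref{eq:ibp} applies. It lowers the sum of the levels by at most one, and the rows of $M_\sigma$ have $\ell_1$ norm at most $\sqrt N$. Hence $\Gamma_j^*\le|\Lambda_j|+\sqrt N\,\Gamma^*_{j+1}$. The entries of $\Delta$ have magnitude at most $2$ and vanish unless the levels sum to $2k-2$. Therefore
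\begin{equation}\label{eq:unroll}
|\pi'(\sigma)|\le N^2\Gamma_1^*\le N^2\Big(\sum_{j=1}^{2k-2}N^{j/2}|\Lambda_j|+N^{(2k-1)/2}\,\Gamma^*_{2k-1}\Big).
\end{equation}

\medskip\noindent\textbf{Counting walks.}
Condition on $G$, and apply Lemma \ref{lem:adapt} with $E$ the set of edges and loops on $n$ vertices. After rescaling the diagonal noise to unit variance, each edge has coefficient $1$ in $D$ and each loop has coefficient $2n^{-1/4}\le1$. For $Q\subseteq E$ with $|Q|\le m$, let $H$ be the adjacency matrix of $Q$, weighted by the squares of these coefficients.

The operator $g_a^TD^jg_b$ is a sum over walks of length $j$, and $\tr(D^j)$ is a sum over closed walks. At most two walks trace any given sequence of edges. So the sums of squared coefficients over $Q^j$ are at most
\[
2\norm{g_a}_\infty^2\norm{g_b}_\infty^2\,\mathbf 1^TH^j\mathbf 1\qquad\text{and}\qquad2\tr(H^j),
\]
respectively. A walk of length $2k-1$ is determined by its $k$ odd-numbered directed steps, so $\mathbf 1^TH^{2k-1}\mathbf 1\le(2m)^k$. For $j\ge2$ we have $\tr(H^j)\le\norm{H}_F^j\le(2m)^{j/2}$, while $\tr(H)\le4\min(m,n)/\sqrt n\le4\sqrt m$. Thus $\tr(H^j)\le(16m)^{j/2}$ for all $j\ge1$.

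Put $K=(C\log n)^2$ and $\zeta=c^{1/4}/(N\log n)^3\le1$. The bound on $m$ gives $\beta m^{1/4}\le\zeta$ and $\beta^{2k-1}m^{k/2}\le\zeta^{2k}$. Since $\E\norm{g_a}_\infty\norm{g_b}_\infty=O(\log n)$, Lemma \ref{lem:adapt} yields
\[
|\Lambda_j|\le\sqrt2\,(2K\zeta)^j,\qquad\Gamma^*_{2k-1}\le O(\log n)\,(2K\zeta)^{2k-1}.
\]
For small $c$ we have $\theta:=2K\zeta\sqrt N\le1/2$. Then \eqref{eq:unroll} gives $|\pi'(\sigma)|=O(N^2\theta\log n)=O(c^{1/4})$, which is at most $1/10$ when $c$ is small enough.
\end{proof}

For $\beta$ of order $n^{-1/2}$, the noise can be small in spectral norm relative to the signal. The large instance then has nearly the same answer as the small one. Fix a padding value $\alpha\in[0,1]$. Call an $n$-dimensional instance $(A,B)$ a \emph{$\tau$-copy} of $(M,V)$ if, in some orthonormal basis,
\[
\norm{A-(M\oplus\alpha I)}_2\le\tau\qquad\text{and}\qquad\Big\|B-\begin{pmatrix}V\\0\end{pmatrix}\Big\|_2\le\tau\norm{V}_2 .
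\]

\begin{corollary}\label{cor:copies}
Let $(M,V)$ and $(M',V')$ be $(k-1)$-equivalent instances of dimension at most $N$, with $0\preceq M,M'\preceq I$ and $k\le\log n$. Let $Nn^{-1/4}\le\tau\le1$. An algorithm that accepts all $\tau$-copies of the first and rejects all $\tau$-copies of the second, each with probability $2/3$, must make $\Omega(\tau^4n^{2-1/k}/(N\log n)^{12})$ queries.
\end{corollary}
\begin{proof}
Subtract $\alpha I$ from $M$ and $M'$, and pad both instances with zeros to dimension $N$. This preserves equivalence. For either resulting instance $(\bar M,\bar V)$, let
\[
A=\alpha I+\frac1nG\bar MG^T+\frac{\tau}{6\sqrt n}W,\qquad B=\frac{1}{\sqrt n}G\bar V .
\]
This is a shifted and rescaled sample from $\mathcal D_\beta(\bar M,\bar V)$ with $\beta=6/(\tau\sqrt n)\le1$. With probability $0.99$, we have $\norm{W}_2\le3\sqrt n$, and the singular values of $G/\sqrt n$ are within $(\sqrt N+4)/\sqrt n=o(\tau)$ of $1$ \cite{DS01}. Comparing $G/\sqrt n$ with its orthonormal polar factor then shows that $(A,B)$ is a $\tau$-copy. So the two acceptance probabilities differ by more than $1/10$, and Theorem \ref{thm:indist} applies.
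\end{proof}

\subsection{Lower Bound for Linear Systems}

\begin{proof}[Proof of Theorem \ref{thm:systems}, lower bounds]
For $q\ge1$, let $t_0<\dots<t_q$ be the points of $[1/\kappa,1]$ with $R_q(t_i)=(-1)^i\gamma_q$. The Lagrange weights $w_i=\prod_{l\ne i}t_l/(t_l-t_i)$ have sign $(-1)^i$, and $\sum_iw_iP(t_i)=P(0)$ for all polynomials $P$ of degree at most $q$. Taking $P$ to be $1$, $t^j$ and $R_q$ gives
\[
\sum_iw_i=1,\qquad\sum_iw_it_i^j=0\quad(1\le j\le q),\qquad\gamma_q\sum_i|w_i|=1 .
\]
Let $M=\mathrm{diag}(t_i)$, $b_i=t_i\sqrt{\gamma_q|w_i|}$ and $u_i=(-1)^i\sqrt{\gamma_q|w_i|}$. Then
\begin{equation}\label{eq:model}
\norm{u}_2=\norm{M^{-1}b}_2=1,\qquad u^TM^{-1}b=\gamma_q,\qquad u^TM^jb=0\quad(0\le j\le q-1).
\end{equation}

We pad with $\alpha=(1+1/\kappa)/2$, and write $\omega=(1-1/\kappa)/2$. The spectrum of a $\tau$-copy may extend beyond $[1/\kappa,1]$ by $\tau$. We therefore run the solver on $\alpha I+\frac{\omega}{\omega+\tau}(A-\alpha I)$, which is a legal input within distance $\tau$ of $A$. Its inverse has norm at most $\kappa$. So its solution differs from the padded solution of the small instance by at most $3\kappa\tau$ times the norm of the latter.

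\emph{Task (a).} Let $q=2k-1$. By \eqref{eq:model}, the instances $(M,[b,u])$ and $(M,[-b,u])$ are $(k-1)$-equivalent, and their answers are $\pm\gamma_q$. If $\tau$ is a small constant times $(\gamma_q-\epsilon)/\kappa$, any valid estimate on a $\tau$-copy has the same sign as the answer. Now apply Corollary \ref{cor:copies}.

\emph{Task (b).} Let $q=2k-1$ and $b_i^\pm=\sqrt{t_i\max(\pm w_i,0)}$. The instances $(M,b^+)$ and $(M,b^-)$ are $(k-1)$-equivalent. Their answers are $(1/\gamma_q\pm1)/2$, whose ratio is $\frac{1+\gamma_q}{1-\gamma_q}>\frac{1+\epsilon}{1-\epsilon}$. So a valid estimate distinguishes their $\tau$-copies for a small constant $\tau$.

\emph{Task (c).} Let $q=2k$, and rotate the instance in \eqref{eq:model} so that $u=e_1$. Write
\[
M=\begin{pmatrix}a&v^T\\v&M_0\end{pmatrix},\qquad b=\begin{pmatrix}0\\b_0\end{pmatrix}.
\]
By \eqref{eq:model} and induction, $M^jb=(0,M_0^jb_0)$ for $j\le2k-1$. Hence $v^TM_0^jb_0=0$ for $j\le2k-2$, and the two instances $(M_0,[\pm b_0,v])$ are $(k-1)$-equivalent.

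Given a $\tau$-copy $(A_0,[\tilde b,\tilde v])$ of one of them, border $A_0$ with $a$ and $\tilde v$ as above, and use the right-hand side $(0,\tilde b)$. The result is an $O(\tau)$-copy of $(M,\pm b)$, in a basis whose first vector is $e_1$. The first coordinate of its solution is $\pm\gamma_q+O(\kappa\tau)$, and we conclude as in (a).
\end{proof}

\begin{corollary}\label{cor:threshold}
If $\kappa\ge\log^2n$, then achieving \eqref{eq:goal} with $\epsilon=1/10$ requires $\tilde\Omega(n^2)$ queries.
\end{corollary}
\begin{proof}
Use the argument for task (a) with $\kappa=\log^2n$ and $k=\lfloor\frac14\log n\rfloor$. Then $\gamma_{2k-1}\ge\varrho^{-(2k-1)}\ge1/3$, so we may take $\tau=\Theta(1/\log^2n)$. Moreover $N=2k$ and $n^{1/k}=O(1)$.
\end{proof}

\section{General Spectral Problems}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{thm:class}]
(a) By compactness, there is $\eta\in(0,1)$ such that $|F(\mu)-F(\nu)|\le2\epsilon$ whenever the moments of $\mu$ and $\nu$ up to order $2k$ are entrywise within $2\eta$. Run Algorithm 2 on each column of $B$, with a small enough constant precision. By Chebyshev's inequality, with probability $0.9$ this gives all entries of $B^TA^jB$, $j\le2k$, to within $\eta/2$.

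Round these estimates to multiples of $\eta$, and consider the measures whose moments are within $\eta$ of the rounded values. They include $\mu_{A,B}$, and $F$ varies over them by at most $2\epsilon$. Output the midpoint of this range. It can be read from a table whose size does not depend on $n$.

(b) Take $\mu,\nu\in\mathcal M$ with equal moments up to order $2k-2$ and $F(\mu)-F(\nu)>2\epsilon$. For any $r$, the moments of $\mu$ up to order $2r$ lie in the convex hull of the compact set
\[
\{(t^jvv^T)_{j\le2r}:\ t\in[0,1],\ \norm{v}_2\le1\}.
\]
By Carath\'eodory's theorem, they are the moments of a finite instance $(M,V)$ with $0\preceq M\preceq I$ and $\norm{V}_F\le1$. Obtain $(M',V')$ from $\nu$ in the same way. Since $\epsilon_r(F)\to0$, for large $r$ these instances are $(k-1)$-equivalent and their values differ by more than $2\epsilon$.

Both properties persist if we apply the map $(M,V)\mapsto((1-2\delta)M+\delta I,(1-\delta)V)$ to both instances, for a small $\delta>0$. Take $\alpha=1/2$. For small $\tau$, every $\tau$-copy is now a legal input. As $\tau\to0$, each moment of a $\tau$-copy tends to that of the small instance, uniformly in $n$. Convergence of moments on $[0,1]$ implies weak convergence. So for some constant $\tau$, an estimate of $F$ to within $\epsilon$ distinguishes the two families of copies, and Corollary \ref{cor:copies} applies.
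\end{proof}

\subsection{Sublinear Time Ridge Regression}

So far our algorithms have used only a bound on $\norm{A}_2$. For PSD matrices we can also use the observation, central to \cite{MW17}, that the diagonal of $A$ lists the squared row norms of $A^{1/2}$.

\begin{theorem}[Trace in Place of Dimension]\label{thm:trace}
Fix $k$, $p$ and $\eta>0$. Suppose $0\preceq A\preceq I$, $\norm{B}_F\le1$ and $\tr(A)\le d$, where $1\le d\le n$. Then the moments $B^TA^jB$, $j\le2k$, can be estimated to within $\eta$ in time $\tilde O(n+d^{2-1/k})$. Hence, on such inputs, Theorem \ref{thm:class}(a) holds with this running time. Theorem \ref{thm:class}(b) holds with $\tilde\Omega(d^{2-1/k})$ queries.
\end{theorem}
\begin{proof}
Let $Y=[A^{1/2},B]$. Then $\norm{Y}_2^2\le2$ and $\norm{Y}_F^2\le2d$, and the row norms of $Y$ can be computed in $O(n)$ time. Fix a small constant $\delta$. Sample $n'=O(d\log n/\delta^2)$ rows independently, with probabilities $p_i$ proportional to their squared norms. Let $S\in\R^{n\times n'}$ have a column $e_i/\sqrt{n'p_i}$ for each sample $i$. By the matrix Bernstein inequality \cite{Tro15}, $\norm{Y^TSS^TY-Y^TY}_2\le\delta$ with probability $0.99$.

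Put $\tilde A=S^TAS$ and $\tilde B=S^TB$. Then $\norm{\tilde A}_2\le1+\delta$ and $\norm{\tilde B^T\tilde B-B^TB}_2\le\delta$. For $j\ge1$,
\[
\tilde B^T\tilde A^j\tilde B=(A^{1/2}SS^TB)^T(A^{1/2}SS^TA^{1/2})^{j-1}(A^{1/2}SS^TB).
\]
Each factor is a block of $Y^TSS^TY$, and the corresponding block of $Y^TY$ has norm at most $1$. So the product is within $(1+\delta)^{j+1}-1$ of $B^TA^jB$. An entry of $\tilde A$ costs one query to $A$, and it remains to run Algorithm 2 on $\tilde A/(1+\delta)$ and the columns of $\tilde B$.

For the lower bound, pad the inputs of dimension $\lfloor d\rfloor$ with zeros.
\end{proof}

\begin{corollary}[Ridge Regression]
Fix $\kappa\ge1$ and $\epsilon\in(0,1)$. There is $k=O(\sqrt\kappa\log(2/\epsilon))$ such that the following hold for every PSD $A$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] Suppose $\norm{A}_2^2\le\kappa\lambda$, and let $x^*$ minimize $\norm{Ax-y}_2^2+\lambda\norm{x}_2^2$. In time $\tilde O(n+(ns_\lambda)^{1-1/(2k)})$ we can estimate the minimum to within a factor $1\pm\epsilon$, and $u^Tx^*$ to within $\epsilon\norm{u}_2\norm{y}_2/\sqrt\lambda$.
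\item[(b)] Suppose $\norm{A}_2\le\kappa\lambda$. In time $\tilde O(n+d_\lambda^{2-1/k})$ we can estimate the kernel ridge prediction $u^T(A+\lambda I)^{-1}y$ to within $\epsilon\norm{u}_2\norm{y}_2/\lambda$.
\end{enumerate}
Neither $s_\lambda$ nor $d_\lambda$ needs to be known.
\end{corollary}
\begin{proof}
Let $f(t)=1/(1+\kappa t)$. The polynomials of Section \ref{sec:full}, for condition number $1+\kappa$, approximate $f$ on $[0,1]$ with relative error $\epsilon/2$ and degree $O(\sqrt\kappa\log(2/\epsilon))$.

For (a), let $\bar A=A/\sqrt{\kappa\lambda}$. The minimum is $y^Tf(\bar A^2)y\ge\norm{y}_2^2/(1+\kappa)$. Also $\sqrt\lambda\,x^*=\sqrt\kappa\bar Af(\bar A^2)y$, and $\sqrt\kappa\,tf(t^2)\le1/2$ for all $t$. So both estimates reduce to estimating moments of $\bar A$ to constant precision. Finally $\norm{\bar A}_F^2\le2s_\lambda$, so $\tr(\bar A)\le\sqrt{2ns_\lambda}$, and we apply Theorem \ref{thm:trace}.

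For (b), let $\bar A=A/(\kappa\lambda)$. The prediction is $u^Tf(\bar A)y/\lambda$, and $\tr(\bar A)\le2d_\lambda$. In both cases the algorithm uses only $\tr(\bar A)$, which it reads from the diagonal.
\end{proof}

\appendix
\section{Optimal Dependence on the Precision}

Theorem \ref{thm:indist} also applies when the noise is much larger than the signal. This shows that Theorem \ref{thm:krylov} is optimal in $\eta$ as well as in $n$.

\begin{theorem}\label{thm:precision}
For each fixed $k\ge1$ there is a constant $C$ such that the following holds for $Cn^{-1/2}\le\eta\le1/C$. Estimating $u^TA^{2k-1}b$ to within $\eta\norm{u}_2\norm{b}_2$, for symmetric $A$ with $\norm{A}_2\le1$, requires $\Omega(n^{2-1/k}\eta^{-2/k}/\log^{12}n)$ queries.
\end{theorem}
\begin{proof}
Let $M$ be half the adjacency matrix of a path on $2k$ vertices. The two instances $(M,[\pm e_1,e_{2k}])$ are $(k-1)$-equivalent. Choose $\rho$ with $(\rho/2)^{2k-1}=3\eta$, so that $\rho\le1/4$ for large $C$. With $G$ and $W$ as in Definition \ref{def:hard}, put $\bar W=W/(6\sqrt n)$ and
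\[
A=\frac{\rho}{n}GMG^T+\bar W,\qquad b=\pm\frac{g_1}{\sqrt n},\qquad u=\frac{g_{2k}}{\sqrt n}.
\]
With probability $1-o(1)$ we have $\norm{\bar W}_2\le1/2$, $\norm{A}_2\le1$ and $\norm{u}_2\norm{b}_2\le2$.

Given such a $\bar W$, the matrix $\Omega_j=G^T\bar W^jG/n$ has mean $\frac1n\tr(\bar W^j)I$, and its entries have variance at most $2/n$. So with probability $0.99$, every $\Omega_j$ with $j<2k$ is within $O(n^{-1/2})$ of its mean. Expanding the power writes $u^TA^{2k-1}b$ as a sum of terms
\[
\pm e_{2k}^T\,\Omega_{j_0}(\rho M)\Omega_{j_1}\cdots(\rho M)\Omega_{j_l}\,e_1,\qquad l+j_0+\dots+j_l=2k-1 .
\]
When each $\Omega_j$ is replaced by its mean, all terms with $l<2k-1$ vanish. Hence $u^TA^{2k-1}b=\pm3\eta+O(n^{-1/2})$, and for large $C$ a valid estimate reveals the sign. Apply Theorem \ref{thm:indist} with $\beta=6\rho/\sqrt n$, for which $\beta^{-4+2/k}=\Theta(n^{2-1/k}\eta^{-2/k})$.
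\end{proof}

Since $A^{2k-1}$ is a fixed linear combination of powers of $(I+A)/2$, the same bound holds for estimating the moments of a PSD matrix up to order $2k-1$.

\end{document}
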